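\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\TCF}{\mathrm{TCF}}
\newcommand{\ud}{\,\mathrm{d}}

\title{A Sharp Functional Limit Theorem for Nearest-Neighbor Estimation of ROC Surfaces Under Verification Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When disease status is verified for only some patients, the ROC surface of a continuous test can be estimated by nearest-neighbor imputation. We determine when this estimator is asymptotically normal. If the inverse verification probability has a finite mean, the imputed distribution functions, centered at their expectations, converge weakly to a Gaussian process. This holds in every dimension, for every density of the test and covariates, and without smoothness assumptions. For continuous positive disease probabilities, centering at the true values is valid under all such designs if and only if these probabilities have finite quadratic variation over disjoint balls. A weighted version gives exact moment thresholds for Lipschitz and logistic models. The results correct and extend the theorem of To Duc, Chiogna and Adimari, and yield simultaneous confidence bands for the whole surface.
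\end{abstract}

\section{Introduction}

A continuous diagnostic test $T$ is often used to separate three ordered conditions, such as benign disease, early cancer and late cancer. Two cut points turn the test into a classifier, whose three probabilities of correct classification are the true class fractions (TCFs). As the cut points vary, the TCFs trace the ROC surface (Nakas and Yiannoutsos, 2004). The true condition is usually ascertained only for patients selected on the basis of $T$ and covariates $A$, and discarding the other patients produces verification bias.

Several corrections are available when the status is missing at random. Alonzo and Pepe (2005) treat two classes, Chi and Zhou (2008) treat ordinal tests with three classes, and To Duc et al.\ (2016a) treat continuous tests with three classes through parametric working models. Building on Ning and Cheng (2012) and Adimari and Chiogna (2015), To Duc et al.\ (2016b) avoid such models by imputing each missing status from the $K$ nearest verified patients. Their Theorem 3.2 concerns one covariate and a fixed pair of cut points. It states that the estimated TCFs are asymptotically normal if the disease probabilities $\rho$ and the verification probability $\pi$ are differentiable and $\E[1/\pi]<\infty$.

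This is a matching estimator in the sense of Abadie and Imbens (2006), and the closest later results come from that literature. For fixed $K$, Chen and Han (2024) prove a scalar central limit theorem with explicit variance, after subtracting the conditional bias. They assume compact convex support, continuous densities bounded away from zero, strict overlap and Lipschitz conditional moments. Lin et al.\ (2023) let $K$ diverge, and Holzmann and Meister (2024) reduce the bias by local polynomial fitting. Viel et al.\ (2025) show that the uncorrected bias is negligible up to dimension three, for a twice continuously differentiable regression function and Lipschitz densities on a regular compact support. Viel (2026) bounds the mean squared error on unbounded supports, under local conditions on the masses of balls and further integrability conditions. Galvao et al.\ (2026) obtain process limits and confidence bands for matching on a scalar score, under strict overlap and Lipschitz conditions. All these results give sufficient conditions, and all restrict the design beyond a moment of $1/\pi$.

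In this paper we prove two main results. Theorem \ref{th:1} is a functional central limit theorem around the mean, in any dimension, which needs only a density and $\E[1/\pi]<\infty$. Theorem \ref{th:2} gives a necessary and sufficient condition on $\rho$ for the bias to be negligible under every design. With one covariate, a Lipschitz $\rho$ on a bounded domain satisfies it, whatever the density and however irregular $\pi$ is. The usual bound on the bias in that case is only $O(n^{-1/2})$. The necessity part shows that Theorem 3.2 of To Duc et al.\ (2016b) is false as stated, even for a multinomial logistic $\rho$ and a smooth design. Their covariance formula also lacks a geometric constant.

The proofs use several known ideas. The cone argument is due to Stone (1977); see Miller et al.\ (1997) for the overlap of nearest-neighbor balls, and Sharpnack (2019) for moment bounds on matching weights. The local Poisson approximation follows Penrose and Yukich (2003). The geometric constant appears in Devroye et al.\ (2017) and Chen and Han (2024). Uniform control of the conditional bias rests on an inequality of Ivanisvili et al.\ (2020), and our variation is a weighted variant of one introduced by Mal\'y (1999).

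Section 2 recalls the estimator, and Section 3 contains the limit theorems. Section 4 treats covariance estimation and confidence bands. Section 5 works out two models, and Section 6 concludes. Auxiliary lemmas are proved in two appendices.

\section{Nearest-neighbor estimators of ROC surfaces}

Let $X=(T,A)$ have a Lebesgue density $f$ on an open set $\Omega\subset\R^d$, $d\ge1$. One covariate corresponds to $d=2$. Write $T(x)$ for the first coordinate of $x$. Let $D=(D_1,D_2,D_3)^\top$ indicate the disease class and let $V$ indicate verification. We observe $n$ independent copies of $(X,V,VD)$, and assume that $D$ and $V$ are independent given $X$. Put
\[
\rho(x)=\E[D\mid X=x],\qquad \pi(x)=\Pr(V=1\mid X=x),\qquad \Sigma(x)=\operatorname{diag}\rho(x)-\rho(x)\rho(x)^\top,
\]
where $\rho$ is a Borel function defined on all of $\Omega$, and assume $\theta_k=\E D_k>0$ for $k=1,2,3$. We call $(f,\pi)$ the \emph{design}. Set $p=\pi f$, $q=(1-\pi)f$ and $r=(1-\pi)/\pi$, with $p=q=0$ outside $\Omega$. For a set $J$, $p(J)$ and $q(J)$ denote integrals over $J$.

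Fix $K\ge1$. Let $N(x)$ be the set of the $K$ verified units nearest to $x$ in Euclidean distance, or all verified units if there are fewer than $K$. Ties have probability zero. Write $i\to j$ if $V_i=0$ and $j\in N(X_i)$. The function $G(t)=\E[\I(T\le t)D]$, $t\in[-\infty,\infty]$, is estimated by
\[
\hat G(t)=\frac1n\sum_{i=1}^n\I(T_i\le t)\Big\{V_iD_i+\frac1K\sum_{j:\,i\to j}D_j\Big\}=\frac1n\sum_{j=1}^nV_jW_j(t)D_j,
\]
where $W_j(t)=\I(T_j\le t)+K^{-1}\sum_{i:\,i\to j}\I(T_i\le t)$. Let $M_j=\#\{i:i\to j\}$ and $W_j=W_j(\infty)=1+M_j/K$.

We identify $G_k$ and $\hat G_k$ with measures on $\R$. For $c_1<c_2$, let $\mathcal I_1=(-\infty,c_1]$, $\mathcal I_2=(c_1,c_2]$ and $\mathcal I_3=(c_2,\infty)$. Then
\[
\TCF_k=G_k(\mathcal I_k)/G_k(\R),\qquad \widehat{\TCF}_k=\hat G_k(\mathcal I_k)/\hat G_k(\R),
\]
with $0/0=0$. At fixed cut points these are almost surely the estimators of To Duc et al.\ (2016b). Put $F_k=G_k/G_k(\R)$ and $\hat F_k=\hat G_k/\hat G_k(\R)$.

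Throughout, $B(x,s)$ is a closed ball, $\|\cdot\|_\infty$ is the supremum over $t$, and $\rightsquigarrow$ is weak convergence in the supremum norm. Unless stated otherwise, $C$ depends only on $d$ and $K$.

\section{Limit theorems}

\subsection{Quadratic variation and a geometric constant}

A \emph{packing} is a finite family of pairs $(x_i,y_i)$ of distinct points of $\Omega$ such that the balls $B(x_i,|x_i-y_i|)$ are pairwise disjoint. We call the $x_i$ its centers. For a continuous weight $w:\R^d\to[1,\infty)$, define
\[
\Q_w(\rho)=\sup_{\text{packings}}\ \sum_i\frac{|\rho(x_i)-\rho(y_i)|^2}{w(x_i)}.
\]
For $\Omega=\R^2$ and $w=1$, this is equivalent to the $2$-variation of Mal\'y (1999).

Next, take a unit-rate Poisson process on $\R^d$. Let $\zeta$ be the volume of the set of $u$ such that $B(u,|u|)$ contains fewer than $K$ of its points. By Fubini's theorem, $\E\zeta=\int_0^\infty\Pr\{\mathrm{Poisson}(v)<K\}\ud v=K$. By (\ref{eq:cone}) below, this set lies in $B(0,s)$ whenever each of finitely many cones contains $K$ points within distance $s$ of the origin. Hence $\zeta$ has all moments, and it is arbitrarily small with positive probability. Thus $\kappa=\E\zeta^2/K^2$ satisfies $1<\kappa<\infty$. Put
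\[
\omega(x)=\Big(1+\frac1K\Big)\{1-\pi(x)\}+\kappa\,\frac{\{1-\pi(x)\}^2}{\pi(x)}.
\]

\subsection{Asymptotic distribution}

\begin{theorem}\label{th:1}
Assume $\E[1/\pi(X)]<\infty$. Then $\|\hat G-G\|_\infty\to0$ in probability, and
\[
\sqrt n\,(\hat G-\E\hat G)\rightsquigarrow Z,
\]
where $Z$ is a centered Gaussian process on $[-\infty,\infty]$ with continuous paths and covariance
\begin{equation}\label{eq:cov}
\Gamma(s,t)=\operatorname{diag}G(s\wedge t)-G(s)G(t)^\top+\E[\I(T\le s\wedge t)\,\omega(X)\Sigma(X)].
\end{equation}
\end{theorem}

\begin{proof}
If at least $K$ units are verified, then $\hat G-G=R_n+S_n+L_n$, where
\begin{align*}
R_n(t)&=\frac1n\sum_i\I(T_i\le t)\rho(X_i)-G(t),\qquad
S_n(t)=\frac1n\sum_jV_jW_j(t)\{D_j-\rho(X_j)\},\\
L_n(t)&=\frac1{nK}\sum_{i\to j}\I(T_i\le t)\{\rho(X_j)-\rho(X_i)\}.
\end{align*}
The opposite event has exponentially small probability, and on it the two sides differ by at most $1$. Since $R_n$ and $S_n$ are centered,
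\begin{equation}\label{eq:mean}
\|\E\hat G-G-\E L_n\|_\infty=o(n^{-1/2}).
\end{equation}

\emph{Step 1: $L_n$ has negligible fluctuations.} For an unverified unit $i$, let $\delta_i\le2$ be the largest value of $|\rho(X_j)-\rho(X_i)|$ over the $K+1$ verified units nearest to $X_i$, or $0$ if there are none. Regard a component of $nL_n$ as a signed measure on $\R$, and delete unit $j$ from the sample. If $V_j=0$, the measure changes by at most $\delta_j$ in total variation. If $V_j=1$, each match $i\to j$ is dropped or replaced by the next nearest verified unit, so the change is at most $2\sum_{i:\,i\to j}\delta_i$. By Lemma \ref{le:es} and exchangeability, for every $m>0$,
\begin{align*}
n\,\E\|L_n-\E L_n\|_\infty^2&\le C\,\E[(1-V_1)\delta_1^2]+C\,\E\Big(\sum_{i:\,i\to1}\delta_i\Big)^2\\
&\le C(1+m)\,\E[(1-V_1)\delta_1]+C\,\E[M_1^2\,\I(M_1>m)].
\end{align*}
The first term tends to zero by Lemma \ref{le:local}(a). The second is small for large $m$, uniformly in $n$, by Lemma \ref{le:ui}. Hence $\|L_n-\E L_n\|_\infty=o_P(n^{-1/2})$. Also $\|\E L_n\|_\infty\le\E[(1-V_1)\delta_1]\to0$.

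\emph{Step 2: finite-dimensional limits.} Condition on $\mathcal F_n=\sigma(X_i,V_i:i\le n)$. The summands of $\sqrt nS_n$ are independent, centered and bounded by $2\max_jW_j/\sqrt n$. This bound is $o_P(1)$, because $M_1^2$ is uniformly integrable. By Lemma \ref{le:local} and (\ref{eq:moments}), the conditional covariance satisfies
\[
\frac1n\sum_jV_jW_j(s)W_j(t)\Sigma(X_j)\ \to\ \E[\I(T\le s\wedge t)\{1+\omega(X)\}\Sigma(X)]
\]
in probability. Lindeberg's theorem then gives convergence in probability of the conditional characteristic functions. As $R_n$ is $\mathcal F_n$-measurable and satisfies the ordinary central limit theorem, $\sqrt nR_n$ and $\sqrt nS_n$ converge jointly to independent Gaussian limits. Their covariances add up to (\ref{eq:cov}), since $\rho\rho^\top+\Sigma=\operatorname{diag}\rho$.

\emph{Step 3: equicontinuity.} The functions $\I\{T(x)\le t\}\rho_k(x)$ form a Donsker class, and $T$ has a continuous distribution. So $\sqrt nR_n$ is asymptotically equicontinuous. For $s\le t$ we have $0\le W_j(t)-W_j(s)\le W_j$, and therefore
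\[
\E\big[|\sqrt n\{S_n(t)-S_n(s)\}|^4\mid\mathcal F_n\big]\le\{H_n(t)-H_n(s)\}^2,\qquad H_n(t)=\frac Cn\sum_jV_jW_jW_j(t).
\]
By Lemma \ref{le:local}, $H_n(t)$ converges in probability to the continuous function $C\,\E[\I(T\le t)\{1+\omega(X)\}]$. Lemma \ref{le:chain} gives asymptotic equicontinuity of $\sqrt nS_n$. The weak convergence follows, and so does consistency, by (\ref{eq:mean}) and Step 1.
\end{proof}

To describe the limit for the ROC surface, put $\tilde Z_k=\{Z_k-F_kZ_k(\infty)\}/\theta_k$ and
\begin{equation}\label{eq:Y}
Y(c_1,c_2)=\big(\tilde Z_1(c_1),\ \tilde Z_2(c_2)-\tilde Z_2(c_1),\ -\tilde Z_3(c_2)\big)^\top.
\end{equation}

\begin{theorem}\label{th:2}
Let $w:\R^d\to[1,\infty)$ be continuous.
\begin{enumerate}
\item[(i)] Suppose $\Q_w(\rho)<\infty$. Under every design with $\E[w(X)/\pi(X)]<\infty$, we have $\sqrt n\,\|\E\hat G-G\|_\infty\to0$. Consequently $\sqrt n(\hat G-G)\rightsquigarrow Z$ and, as processes indexed by all $c_1<c_2$,
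\[
\sqrt n\,(\widehat{\TCF}-\TCF)\rightsquigarrow Y.
\]
\item[(ii)] Suppose that $\rho$ is continuous with positive components and $\Q_w(\rho)=\infty$. Fix $c_1<c_2$ such that $\Omega$ meets each of the open slabs $\{T(x)<c_1\}$, $\{c_1<T(x)<c_2\}$ and $\{T(x)>c_2\}$. Then there are a design with $\E[w(X)/\pi(X)]<\infty$ and a class $k$ such that, along a subsequence,
\[
\sqrt n\,|\widehat{\TCF}_k-\TCF_k|\to\infty\quad\text{in probability}.
\]
The functions $f$ and $\pi$ can be taken $C^\infty$ outside one point. They can be taken $C^\infty$ on $\R^d$ if the variation over packings centered in any given bounded set is finite.
\end{enumerate}
\end{theorem}

Thus, for continuous positive $\rho$, the condition $\Q_w(\rho)<\infty$ is necessary and sufficient for asymptotic normality under all designs with $\E[w/\pi]<\infty$. The choice $w=1$ gives the moment condition of To Duc et al.\ (2016b).

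\begin{proof}[Proof of (i)]
Fix a class $k$. In this proof $N(x)$ is computed from $n-1$ units. With
\begin{equation}\label{eq:Delta}
\Delta_n(x)=\frac1K\sum_{j\in N(x)}\{\rho_k(X_j)-\rho_k(x)\},\qquad\text{we have}\quad \E L_{n,k}(t)=\int_{T(x)\le t}q(x)\,\E\Delta_n(x)\ud x.
\end{equation}

\emph{Step 1: a bound valid for every design.} We claim that
\begin{equation}\label{eq:energy}
n\int\frac{p(x)}{w(x)}\,\E\Big[\frac1K\sum_{j\in N(x)}\{\rho_k(X_j)-\rho_k(x)\}^2\Big]\ud x\le C\,\Q_w(\rho).
\end{equation}
By exchangeability, the left side is $K^{-1}$ times the expected sum of $\{\rho_k(X_j)-\rho_k(X_i)\}^2/w(X_i)$ in a sample of size $n$. Here $i$ runs over the verified units and $j$ over the $K$ other verified units nearest to $X_i$. By Lemma \ref{le:balls}, for each rank of the neighbor, the pairs $(X_i,X_j)$ split into $C$ packings. This proves (\ref{eq:energy}).

\emph{Step 2: rescaling.} Let $h=n^{-1/d}$. The mean measure of $K^{-1}\sum_{j\in N(x)}\delta_{(X_j-x)/h}$ has density
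\[
\gamma_n(x,u)=\frac{n-1}{nK}\,p(x+hu)\,\Pr\big\{\mathrm{Bin}\big(n-2,\,p(B(x,h|u|))\big)<K\big\},
\]
whose integral in $u$ is at most $1$. At a Lebesgue point $x$ of $p$ with $p(x)>0$, it converges locally in $L^1(\mathrm du)$ to
\[
\gamma(x,u)=K^{-1}p(x)\Pr\big\{\mathrm{Poisson}\big(p(x)\operatorname{vol}B(0,|u|)\big)<K\big\}.
\]
The limit is even in $u$ and has integral $1$, so the convergence holds in $L^1(\mathrm du)$. By dominated convergence, for each $\sigma\in L^2(\Omega)$ that vanishes where $p=0$,
\begin{equation}\label{eq:hell}
\sigma\sqrt{\gamma_n}\to\sigma\sqrt\gamma\quad\text{in }L^2(\Omega\times\R^d).
\end{equation}

Let $g_n(x,u)=\sqrt n\{\rho_k(x+hu)-\rho_k(x)\}$ if $x+hu\in\Omega$, and $g_n=0$ otherwise. By (\ref{eq:energy}), the functions $\phi_n=g_n\sqrt{\gamma_np/w}$ are bounded in $L^2(\Omega\times\R^d)$. Take $\sigma=r\sqrt{wp}$, for which $\int\sigma^2\le\E[w/\pi]$. Then, uniformly in $t$,
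\[
\sqrt n\,\E L_{n,k}(t)=\big\langle\phi_n,\ \I\{T(x)\le t\}\sigma\sqrt{\gamma_n}\big\rangle=\big\langle\phi_n,\ \I\{T(x)\le t\}\sigma\sqrt\gamma\big\rangle+o(1).
\]
As $t$ ranges over $[-\infty,\infty]$, the functions $\I\{T(x)\le t\}\sigma\sqrt\gamma$ form a compact subset of $L^2$, and they are even in $u$. It therefore suffices to prove $\langle\phi_n,\psi\rangle\to0$ for each $\psi\in L^2$ that is even in $u$. By density, we may assume that $\psi$ is bounded, with compact support in $\Omega\times\R^d$.

\emph{Step 3: cancellation.} Let $J\subset\Omega$ be compact and let $v\ne0$ be small. For each $x_0$, the pairs $(x,x+v)$ with $x\in J\cap(x_0+3|v|\mathbb Z^d)$ form a packing. Integration over $x_0\in[0,3|v|)^d$ gives
\begin{equation}\label{eq:shift}
\int_J|\rho(x+v)-\rho(x)|^2\ud x\le(3|v|)^d\,\Q_w(\rho)\max_Jw.
\end{equation}
Hence $g_n$ is eventually bounded in $L^2$ on each compact subset of $\Omega\times\R^d$. By (\ref{eq:hell}) with $\sigma=\sqrt{p/w}$,
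\[
\langle\phi_n,\psi\rangle=\big\langle g_n,\ \psi\sqrt{\gamma p/w}\big\rangle+o(1).
\]
The function $\psi\sqrt{\gamma p/w}$ is square integrable, compactly supported and even in $u$. By a second density argument, it remains to show $\langle g_n,\chi\rangle\to0$ for $\chi\in C_c^\infty(\Omega\times\R^d)$ even in $u$. For large $n$, a change of variables gives
\[
\langle g_n,\chi\rangle=\frac{\sqrt n}2\iint\rho_k(x)\{\chi(x+hu,u)+\chi(x-hu,u)-2\chi(x,u)\}\ud x\ud u=O(n^{1/2-2/d}).
\]
This settles $d\le3$. If $d\ge3$, (\ref{eq:shift}) shows that the distributional gradient of $\rho$ vanishes. Then $\rho$ is almost everywhere constant on each component of $\Omega$, and $\langle g_n,\chi\rangle=0$ for large $n$.

By (\ref{eq:mean}), $\sqrt n\|\E\hat G-G\|_\infty\to0$. The remaining assertions follow from Theorem \ref{th:1} and the delta method for the maps $G_k\mapsto G_k/G_k(\infty)$.
\end{proof}

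\begin{proof}[Proof of (ii)]
\emph{Step 1: locating the variation.} Some component $\rho_k$ has infinite variation. By continuity, we may move the centers of a packing slightly off the hyperplanes $T(x)=c_1$ and $T(x)=c_2$. So the variation of $\rho_k$ is infinite over packings centered in one of the three open slabs, say $U$. Let $\Q(J)$ denote this variation when the centers are restricted to $J\cap U$. It is subadditive in $J$, and each pair contributes at most $1$.

If $\Q$ is infinite on a bounded set, compactness gives a point $z$ such that $\Q(B(z,\epsilon))=\infty$ for all $\epsilon>0$. Otherwise $\Q(\{|x|>s\})=\infty$ for all $s$, and we put $z=\infty$. In both cases:
\begin{quote}
$(*)$ For each compact set $J\not\ni z$, there are packings centered in $U$, with arbitrarily large sums, whose balls miss $J\cup\{z\}$.
\end{quote}
For finite $z$, take the centers in $B(z,\epsilon)$ and discard the ball containing $z$, if there is one. The other balls lie in $B(z,2\epsilon)\setminus\{z\}$. For $z=\infty$, let $J\subset B(0,s)$ and take the centers outside $B(0,2s)$. A ball that meets $J$ contains a ball of radius $s$ inside $B(0,3s)$, so at most $3^d$ balls need to be discarded.

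\emph{Step 2: the verified density.} Choose a smooth $p_0\ge0$ of total mass $1/4$, with compact support in $\Omega\setminus\{z\}$ and positive mass in each slab. Using $(*)$ and continuity, choose inductively packings $\mathcal P_m$ centered in $U$ and radii $\epsilon_m>0$, $m\ge1$, with the following properties.
\begin{enumerate}
\item[(a)] The numbers $b_i=|\rho_k(y_i)-\rho_k(x_i)|$ are positive, and $\sum_{i\in\mathcal P_m}b_i^2/w(x_i)\ge m$.
\item[(b)] The enlarged balls $B_i^+=B(x_i,|x_i-y_i|+3\epsilon_m)$ are pairwise disjoint over all $i$ and $m$. They miss $z$ and the support of $p_0$. Those of stage $m$ also miss $\{|x|\le m,\ |x-z|\ge1/m\}$, where the second constraint is void if $z=\infty$.
\item[(c)] $B(x_i,\epsilon_m)\subset U\cap\Omega$ and $B(y_i,\epsilon_m)\subset\Omega$. On each of these two balls, $\rho_k$ is within $b_i/40$ of its value at the center. On the first, $w\le2w(x_i)$.
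\end{enumerate}
The two small balls in (c) are disjoint. Let $\alpha_i$ and $\beta_i$ be smooth probability densities supported in the first and the second, respectively, and define
\[
p=p_0+\sum_m\sum_{i\in\mathcal P_m}\big(n_m^{-1}\alpha_i+n_m^{-1/2}\beta_i\big).
\]
Here the integers $n_m\uparrow\infty$ are so large that $\int w(p-p_0)\le1/4$ and
\[
\Pr\{\mathrm{Bin}(n_m-1,n_m^{-1/2})<K\}\le b_i/40\qquad(i\in\mathcal P_m).
\]

The function $\E\Delta_n$ in (\ref{eq:Delta}) depends on the design only through $p$. Take $n=n_m$, $i\in\mathcal P_m$ and $x\in B(x_i,\epsilon_m)$. Let $E_1$ be the event that $B(y_i,\epsilon_m)$ contains at least $K$ verified units. On $E_1$, all units of $N(x)$ lie in $B_i^+$, and hence in the two small balls. Let $E_2$ be the event that $B(x_i,\epsilon_m)$ contains no verified unit, so that $\Pr(E_2)=(1-1/n)^{n-1}\ge1/e$. With $s_i$ the sign of $\rho_k(y_i)-\rho_k(x_i)$, property (c) gives
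\[
s_i\Delta_n(x)\ge b_i\,\I(E_2)-b_i/20-2\,\I(E_1^c).
\]
Consequently
\begin{equation}\label{eq:lower}
s_i\,\E\Delta_{n_m}(x)\ge b_i(1/e-1/10)\ge b_i/4.
\end{equation}

\emph{Step 3: the unverified density.} For $\lambda\in\ell^2$, indexed by all the chosen pairs, put
\[
q_\lambda=\sum_m\sum_{i\in\mathcal P_m}\frac{\lambda_i\,\alpha_i}{\sqrt{n_mw(x_i)}},\qquad \Lambda_m(\lambda)=\sqrt{n_m}\int q_\lambda\,\E\Delta_{n_m}.
\]
We have $\int|q_\lambda|\le\|\lambda\|_2$ and $\int wq_\lambda^2/p\le2\|\lambda\|_2^2$. So each $\Lambda_m$ is a bounded linear functional, and $\|\Lambda_m\|^2\ge m/16$ by (a) and (\ref{eq:lower}). The uniform boundedness principle gives a $\lambda$ with $\sup_m|\Lambda_m(\lambda)|=\infty$. Passing to its positive or negative part and rescaling, we may assume $\lambda\ge0$ and $\int(p+q_\lambda)=1$.

Let $f=p+q_\lambda$, and let $\pi=p/f$ where $f>0$. Then
\[
\E[w/\pi]\le2\int wp+2\int wq_\lambda^2/p<\infty.
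\]
By (b), the supports of $p_0$, the $\alpha_i$ and the $\beta_i$ are disjoint compact sets, locally finite away from $z$. The ratio $q_\lambda/p$ is constant on each of them, where it is defined. It therefore extends to a nonnegative function $r$ that is smooth away from $z$, and we take $\pi=1/(1+r)$. This proves the smoothness assertions.

\emph{Step 4: divergence.} The choice of $p_0$ and the positivity of $\rho_k$ give $0<\TCF_k<1$. Consider
\[
\hat G_k(\R)\,(\widehat{\TCF}_k-\TCF_k)=\hat G_k(\mathcal I_k)-\TCF_k\,\hat G_k(\R).
\]
The density $q_\lambda$ is carried by the single slab $U$. By (\ref{eq:mean}) and (\ref{eq:Delta}), at $n=n_m$ the mean of the right side, multiplied by $\sqrt{n_m}$, is either $(1-\TCF_k)\Lambda_m(\lambda)+o(1)$ or $-\TCF_k\Lambda_m(\lambda)+o(1)$. This is unbounded. By Theorem \ref{th:1}, the deviation from the mean is $O_P(n^{-1/2})$. Since $\hat G_k(\R)\le1$, the result follows.
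\end{proof}

\subsection{The asymptotic covariance matrix}

Fix $c_1<c_2$ and put $e_k(t)=\{\I(t\in\mathcal I_k)-\TCF_k\}/\theta_k$. Since $\E[e_k(T)D_k]=0$, (\ref{eq:cov}) shows that the covariance matrix $\Xi$ of $Y(c_1,c_2)$ has entries
\[
\Xi_{kl}=\E\big[e_k(T)e_l(T)\{\I(k=l)\rho_k(X)+\omega(X)\Sigma_{kl}(X)\}\big].
\]
Equations (3.3) and (3.4) of To Duc et al.\ (2016b) correspond to $\kappa=1$. That value understates $\Xi_{kk}$ by
\[
(\kappa-1)\,\E\big[e_k^2\,\rho_k(1-\rho_k)(1-\pi)^2/\pi\big].
\]
For $K=1$, $\zeta$ is the volume of the typical Poisson--Voronoi cell, and $\kappa\approx1.28$ in the plane (Gilbert, 1962).

The functional limit also covers the volume under the surface, $\int F_1(1-F_3)\ud F_2$. The map $(a,b)\mapsto\int a\ud b$, restricted to $b$ of total variation at most $1$, is Hadamard differentiable at pairs of functions of bounded variation (van der Vaart and Wellner, 1996, Lemma 3.9.17). Under Theorem \ref{th:2}(i), the error of the plug-in estimator, multiplied by $\sqrt n$, therefore converges to the normal variable
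\[
\int\{\tilde Z_1(1-F_3)-F_1\tilde Z_3\}\ud F_2-\int\tilde Z_2\ud\{F_1(1-F_3)\}.
\]

\section{Covariance estimation and confidence bands}

The ordinary bootstrap is invalid for matching with fixed $K$ (Abadie and Imbens, 2008). We combine multipliers, as in Otsu and Rai (2017), with the differences between neighbors used by Abadie and Imbens (2006). No estimate of $\rho$, $\pi$ or $\kappa$ is needed.

For a verified unit $j$, let $j^*$ be the nearest other verified unit, with $j^*=j$ if there is none. With independent standard normal variables $\xi_j,\xi_j'$, independent of the data, define
\[
Z^*(t)=\frac1{\sqrt n}\sum_jV_j\Big[\xi_j\sqrt{W_j}\,\{\I(T_j\le t)D_j-\hat G(t)\}+\xi_j'\sqrt{\tfrac12W_j(W_j-1)}\ \I(T_j\le t)(D_j-D_{j^*})\Big].
\]
Construct $Y^*$ as in (\ref{eq:Y}), with $Z^*$, $\hat F_k$ and $\hat G_k(\R)$ in place of $Z$, $F_k$ and $\theta_k$. Let $z^*_\alpha$ be the conditional $(1-\alpha)$ quantile of $\sup_{c_1<c_2}\max_k|Y_k^*(c_1,c_2)|$.

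\begin{theorem}\label{th:3}
If $\E[1/\pi]<\infty$, the conditional covariance of $Z^*$ converges pointwise in probability to $\Gamma$, and $Z^*\rightsquigarrow Z$ conditionally on the data, in probability. Under the assumptions of Theorem \ref{th:2}(i), for $0<\alpha<1$,
\[
\Pr\big\{|\widehat{\TCF}_k-\TCF_k|\le z_\alpha^*/\sqrt n\ \text{ for all }k\text{ and all }c_1<c_2\big\}\to1-\alpha.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{le:local}(b), (\ref{eq:moments}) and the consistency of $\hat G$. The terms in $\xi_j$ contribute $\operatorname{diag}G(s\wedge t)-G(s)G(t)^\top$ to the limiting covariance. The terms in $\xi_j'$ contribute the last term of (\ref{eq:cov}), because $\frac12\E[(D-D')(D-D')^\top\mid X]=\Sigma(X)$ for conditionally independent copies $D,D'$.

The process $Z^*$ is conditionally Gaussian, and $n^{-1}\sum_jV_jW_j\le1$. Its $k$th component therefore satisfies the hypothesis of Lemma \ref{le:chain} with
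\[
H_n(t)=C\Big\{\hat G_k(t)+\frac1n\sum_jV_jW_j^2\,\I(T_j\le t)\Big\},
\]
which has a continuous limit. This proves conditional weak convergence of $Z^*$, and hence of $Y^*$ to $Y$. The centered Gaussian process $Y$ is tight and not identically zero, so its supremum norm has a continuous distribution (Tsirelson, 1975). The coverage statement follows from Theorem \ref{th:2}(i).
\end{proof}

\section{An illustration}

We evaluate the criterion for one covariate and the weights $w_a(x)=(1+|x|)^a$, $a\ge0$. In this section constants may depend on $\rho$ and $a$.

\begin{proposition}\label{pr:ex}
Let $d=2$.
\begin{enumerate}
\item[(a)] If $\rho$ is Lipschitz, then $\Q_{w_a}(\rho)<\infty$ for $a>2$, and also for $a=0$ when $\Omega$ is bounded. If $\Omega=\R^2$ and $\rho$ is smooth, nonconstant and $\mathbb Z^2$-periodic, then $\Q_{w_a}(\rho)=\infty$ for $a\le2$.
\item[(b)] Let $\Omega=\R^2$ and let $\rho_k=e^{\ell_k}/\sum_le^{\ell_l}$ with affine $\ell_k$. If $\rho$ is not constant, then $\Q_{w_a}(\rho)<\infty$ if and only if $a>1$.
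\end{enumerate}
\end{proposition}

\begin{proof}
Write $s_i=|x_i-y_i|$ for the radii of a packing.

(a) We have $|\rho(x_i)-\rho(y_i)|^2\le C(1\wedge s_i)^2$, and $w_a$ varies by a bounded factor on unit balls. Comparison with the disjoint balls $B(x_i,1\wedge s_i)$ bounds the sum by $C\int1/w_a$, taken over the $1$-neighborhood of the set of centers. In the periodic case, choose $x,y$ with $|x-y|<1/2$ and $\rho(x)\ne\rho(y)$, and use their translates by $\mathbb Z^2$.

(b) Let $\tau(x)$ be the distance from $x$ to the union of the lines $\{\ell_k=\ell_l\}$, over the pairs with different gradients. Since $\nabla\rho_k=\sum_l\rho_k\rho_l\nabla(\ell_k-\ell_l)$, we have $|\nabla\rho|\le Ce^{-c\tau}$ for some $c>0$.

Let $a>1$. If $s_i\le\max\{1,\tau(x_i)/2\}$, then $|\rho(x_i)-\rho(y_i)|\le C(1\wedge s_i)e^{-c\tau(x_i)/4}$. As in (a), these pairs contribute at most $C\int e^{-c\tau/2}/w_a<\infty$. Consider the remaining pairs with $|x_i|\le s$, where $s\ge1$. At most one has $s_i>s$, because its ball contains the origin. For $1\le2^j\le s$, those with $2^j\le s_i<2^{j+1}$ have centers that are $2^{j+1}$-separated and within $2^{j+2}$ of the lines, so there are at most $Cs2^{-j}$ of them. Altogether there are at most $Cs$ such pairs. Summation over dyadic $s$ bounds their contribution.

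Conversely, $\max_k\ell_k$ is not affine. So there is a half-line on which two functions $\ell_k,\ell_l$ with different gradients both attain this maximum. There $\rho_k=\rho_l\ge1/3$, and a unit step along $\nabla(\ell_k-\ell_l)$ multiplies $\rho_k/\rho_l$ by a fixed factor greater than one. Thus $\rho$ changes by at least a fixed amount. Centers spaced three units apart on the half-line give sums comparable to $\sum_jj^{-a}$, which diverges for $a\le1$.
\end{proof}

For the multinomial logistic model, the condition $\E[(1+|X|)^a/\pi(X)]<\infty$ therefore guarantees asymptotic normality exactly when $a>1$. This covers the Gaussian mixtures with logistic verification in Section 5.1 of To Duc et al.\ (2016b).

Now take $a=0$. By the proof of (a), the logistic model has finite variation over packings centered in a bounded set. For any prescribed cut points, Theorem \ref{th:2}(ii) then gives $C^\infty$ functions $f$ and $\pi$ on $\R^2$, with $\E[1/\pi]<\infty$, under which the estimator is not $\sqrt n$-consistent. These satisfy all the assumptions of Theorem 3.2 of To Duc et al.\ (2016b), and its conclusion fails.

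\section{Conclusions}

The fluctuations of nearest-neighbor imputation are Gaussian, uniformly over the cut points, as soon as $1/\pi$ has a finite mean. Whether the bias is negligible under every design is decided by the quadratic variation of $\rho$. With no covariate, every $\rho$ of bounded variation qualifies. With one covariate, every Lipschitz $\rho$ on a bounded domain qualifies. With two or more covariates and a connected domain, (\ref{eq:shift}) shows that a continuous $\rho$ qualifies only if it is constant.

The necessity statement concerns a guarantee over all designs, and a particular design may have a smaller bias. For example, the three-dimensional result of Viel et al.\ (2025) uses regularity of the densities. Theorem \ref{th:1} applies in every dimension, so any uniform $o(n^{-1/2})$ bound on the bias gives the functional limit and the bands of Section 4. We have not treated singular distributions of $X$ or a growing number of neighbors.

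\appendix

\section{Appendix 1}

This appendix collects the properties of the matching weights. Cover $\R^d$ by finitely many convex cones with apex $0$ and nonempty interior, such that two vectors in the same cone form an angle smaller than $60^\circ$. For $u,v$ in the same cone,
\begin{equation}\label{eq:cone}
0<|v|\le|u|\quad\Longrightarrow\quad|u-v|<|u|.
\end{equation}

\begin{lemma}\label{le:balls}
Let $z_1,\dots,z_m$, $m\ge2$, be distinct points with distinct pairwise distances. Let $B_i$ be the ball centered at $z_i$ that passes through its $\min(K,m-1)$th nearest neighbor. No point lies in more than $C$ of these balls, and they can be split into $C$ families of pairwise disjoint balls.
\end{lemma}

\begin{proof}
Suppose that a cone translated to $z$ contains $K+1$ centers, different from $z$, whose balls contain $z$. By (\ref{eq:cone}), the one farthest from $z$ is strictly closer to the other $K$ than to $z$, a contradiction. This proves the first claim.

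A ball of radius at least $s$ that meets $B(z_i,s)$ contains a ball of radius $s$ inside $B(z_i,3s)$. By the first claim and a comparison of volumes, each $B_i$ meets at most $3^dC$ balls of equal or larger radius. Greedy coloring in order of decreasing radius proves the second claim.
\end{proof}

\begin{lemma}\label{le:ui}
If $\E[1/\pi]<\infty$, the variables $M_1^2$, indexed by $n$, are uniformly integrable.
\end{lemma}

\begin{proof}
In a sample of size $m$, let $\mathcal A_j=\{x:j\in N(x)\}$. Fix $x$ and add one more unit. Write $N^{-i}$ for neighbors computed from the $m+1$ units with unit $i$ removed. By exchangeability,
\[
\E\sum_j\I(x\in\mathcal A_j)\,p(\mathcal A_j)=\frac1{m+1}\,\E\sum_{i=1}^{m+1}V_i\,\#\{N^{-i}(x)\cap N^{-i}(X_i)\}\le\frac C{m+1}.
\]
Indeed, every $N^{-i}(x)$ is contained in the set of the $K+1$ verified units nearest to $x$. By Lemma \ref{le:balls}, each of these belongs to $N^{-i}(X_i)$ for at most $C$ verified $i$. For a Borel set $J$, the Cauchy--Schwarz inequality now gives
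\[
\E\sum_jq(\mathcal A_j\cap J)^2\le\E\sum_jp(\mathcal A_j)\int_{\mathcal A_j\cap J}r^2p\le\frac C{m+1}\int_Jr^2p.
\]

Let $M_j(J)=\#\{i:i\to j,\ X_i\in J\}$, and expand $\sum_jM_j(J)^2$ over pairs of unverified units. The diagonal terms have expectation at most $nKq(J)$. The others have expectation $n(n-1)\E\sum_jq(\mathcal A_j\cap J)^2$, with $m=n-2$. Hence
\begin{equation}\label{eq:L2}
\E M_1(J)^2\le C\,\E[\I(X\in J)/\pi(X)].
\end{equation}

Take $J=\{\pi\ge\eta\}$, and condition on all the $X_i$ and on $V_1=1$. In each cone at $X_1$, list the other units lying in $J$ by distance from $X_1$. They are verified independently, each with probability at least $\eta$. By (\ref{eq:cone}), a unit preceded by $K$ verified units is not matched to unit $1$. The number of matches from this list is thus dominated by a negative binomial variable with parameters $K$ and $\eta$. So $M_1(J)$ has a bounded third moment. By (\ref{eq:L2}), $\sup_n\E M_1(J^c)^2\to0$ as $\eta\to0$, which completes the proof.
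\end{proof}

Given $X$ and $V=1$, let $M$, $D$ and $D'$ be independent. Here $D$ and $D'$ have class probabilities $\rho(X)$, and $M$ is mixed Poisson with mean $r(X)\zeta$, for an independent copy of $\zeta$. Then $W=1+M/K$ satisfies
\begin{equation}\label{eq:moments}
\E[VW\mid X]=\pi(1+r)=1,\qquad \E[VW^2\mid X]=\pi(1+2r+r/K+\kappa r^2)=1+\omega(X).
\end{equation}

\begin{lemma}\label{le:local}
Assume $\E[1/\pi]<\infty$.
\begin{enumerate}
\item[(a)] $\E[(1-V_1)\delta_1]\to0$, and $\E[V_1\{W_1(t)-\I(T_1\le t)W_1\}^2]\to0$ for each $t$.
\item[(b)] If $\varphi(x,m,e,e')$ is Borel and bounded in absolute value by a constant times $1+m^2$, then
\[
\frac1n\sum_jV_j\varphi(X_j,M_j,D_j,D_{j^*})\to\E[V\varphi(X,M,D,D')]\quad\text{in probability}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call $x$ regular if $p(x)>0$ and $x$ is a Lebesgue point of $q$ and of each $p\rho_k$. Almost surely $X$ is regular. Condition on units $1$ and $2$, located at distinct regular points $x$ and $x'$. Mark each other unit as unverified or as verified in class $k$, and magnify the configuration around $x$ by $1/h=n^{1/d}$.

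On a fixed ball, the four intensities converge in $L^1$ to the constants $q(x)$ and $p(x)\rho_k(x)$. The probability that a given unit falls in this ball is $O(1/n)$. By Poisson approximation, the marked configuration there converges in total variation to a homogeneous marked Poisson process. The convergence holds jointly at $x$ and $x'$, with independent limits, because the two windows are eventually disjoint.

Consider the event that each cone at $x$ contains $K+1$ other verified units within distance $sh$. Its limiting probability tends to one as $s\to\infty$. On this event, by (\ref{eq:cone}), all units matched to unit $1$ lie within $sh$ of $x$. Moreover, $M_1$ and $D_{1^*}$ are determined by the configuration in $B(x,2sh)$.

(a) If $T_1\ne t$, it follows that $W_1(t)=\I(T_1\le t)W_1$ with probability tending to one. The squared difference is at most $M_1^2$, so Lemma \ref{le:ui} proves the second assertion. On the same event, $\delta_1$ is at most the sum of $|\rho(X_j)-\rho(x)|$ over the verified units in $B(x,sh)$. At a regular point,
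\[
n\int_{B(x,sh)}|\rho(y)-\rho(x)|\,p(y)\ud y\to0.
\]
Bounded convergence proves the first assertion.

(b) In the Poisson limit, the region matched to a verified unit at the origin has volume distributed as $\zeta/p(x)$. Given that region, its number of unverified points is Poisson with mean $q(x)$ times the volume. The class labels are independent of the locations. The first two summands in (b) therefore converge jointly in law to independent copies of $V\varphi(X,M,D,D')$. For bounded $\varphi$, exchangeability and Chebyshev's inequality give the result. Truncation and Lemma \ref{le:ui} give the general case.
\end{proof}

\section{Appendix 2}

This appendix contains the two maximal inequalities.

\begin{lemma}\label{le:chain}
Let $U$ be a right-continuous process, and let $H$ be nondecreasing with $\E|U(t)-U(s)|^4\le\{H(t)-H(s)\}^2$ for $s\le t$. Then
\[
\E\sup_{a\le t\le b}|U(t)-U(a)|^4\le C\{H(b)-H(a)\}^2.
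\]
Suppose that processes $U_n$ satisfy the hypothesis conditionally, with random $H_n$ that converge pointwise in probability to a finite continuous function on $[-\infty,\infty]$. Then the $U_n$ are asymptotically equicontinuous, both conditionally in probability and unconditionally.
\end{lemma}

\begin{proof}
In the pseudometric $|H(t)-H(s)|^{1/2}$, the interval $[a,b]$ has $\epsilon$-packing number at most $1+\{H(b)-H(a)\}/\epsilon^2$. The chaining inequality in $L^4$ (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the $L^4$ norm of the supremum by a constant times the integral of the fourth root of this number, from $0$ to the diameter. This gives the first claim.

For the second, sum the conditional bound over a finite partition $(t_l)$ of $[-\infty,\infty]$. If $H$ is the limit of $H_n$, the sum converges in probability to $C\sum_l\{H(t_l)-H(t_{l-1})\}^2$. This is arbitrarily small for a fine partition.
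\end{proof}

For a finite signed measure $\nu$ on $\R$, let $\|\nu\|_\infty=\sup_t|\nu(-\infty,t]|$, and let $\|\nu\|_1$ be its total variation.

\begin{lemma}\label{le:es}
Let $\nu$ be a statistic of independent observations $O_1,\dots,O_n$, with values in the finitely supported signed measures and with $\|\nu\|_1$ bounded. Let $\nu^{-j}$ be a statistic of the same kind that does not depend on $O_j$. Then
\[
\E\|\nu-\E\nu\|_\infty^2\le C\sum_j\E\|\nu-\nu^{-j}\|_1^2.
\]
\end{lemma}

\begin{proof}
For fixed measures $\nu_j$ and independent centered variables $\xi_j$ of unit variance,
\begin{equation}\label{eq:type}
\E\Big\|\sum_j\xi_j\nu_j\Big\|_\infty^2\le C\sum_j\|\nu_j\|_1^2.
\end{equation}
For random signs, this follows from Lemma \ref{le:chain} with $H(t)=2\sum_j\|\nu_j\|_1\,|\nu_j|(-\infty,t]$. The general case follows by symmetrization and conditioning on the $\xi_j$.

We now use Theorem 1.2 of Ivanisvili et al.\ (2020), applied to the square of a norm. Let $g$ map $\{-1,1\}^n$ into a normed space, let $\varepsilon$ be uniform on the cube, and let $\partial_jg$ be half the difference caused by flipping coordinate $j$. The theorem gives
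\[
\E\|g(\varepsilon)-\E g(\varepsilon)\|^2\le C\int\E\Big\|\sum_j\xi_j^{(s)}\partial_jg(\varepsilon)\Big\|^2\mu(\mathrm ds).
\]
Here $C$ is universal and $\mu$ is a probability measure. For each $s$, the $\xi_j^{(s)}$ are independent, centered, of unit variance and independent of $\varepsilon$.

Take two independent samples $O^{+}$ and $O^{-}$, and apply this inequality conditionally to $g(\varepsilon)=\nu(O_1^{\varepsilon_1},\dots,O_n^{\varepsilon_n})$. Unconditionally, $g(\varepsilon)$ and $g(-\varepsilon)$ are independent copies of $\nu$. Jensen's inequality and (\ref{eq:type}) give
\[
\E\|\nu-\E\nu\|_\infty^2\le\E\|g(\varepsilon)-g(-\varepsilon)\|_\infty^2\le4\,\E\|g-\E_\varepsilon g\|_\infty^2\le C\sum_j\E\|\partial_jg\|_1^2.
\]
Finally, $\E\|\partial_jg\|_1^2\le\E\|\nu-\nu^{-j}\|_1^2$ by the triangle inequality.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

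Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abadie, A. and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. \emph{Econometrica} 76, 1537--1557.

Adimari, G. and Chiogna, M. (2015). Nearest-neighbor estimation for ROC analysis under verification bias. \emph{Int. J. Biostat.} 11, 109--124.

Alonzo, T. A. and Pepe, M. S. (2005). Assessing accuracy of a continuous screening test in the presence of verification bias. \emph{J. R. Stat. Soc. C} 54, 173--190.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, version of May 2026.

Chi, Y.-Y. and Zhou, X.-H. (2008). Receiver operating characteristic surfaces in the presence of verification bias. \emph{J. R. Stat. Soc. C} 57, 1--23.

Devroye, L., Gy\"orfi, L., Lugosi, G. and Walk, H. (2017). On the measure of Voronoi cells. \emph{J. Appl. Probab.} 54, 394--408.

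Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

Gilbert, E. N. (1962). Random subdivisions of space into crystals. \emph{Ann. Math. Statist.} 33, 958--972.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. \emph{Ann. of Math.} 192, 665--678.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.

Mal\'y, J. (1999). Absolutely continuous functions of several variables. \emph{J. Math. Anal. Appl.} 231, 492--508.

Miller, G. L., Teng, S.-H., Thurston, W. and Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM} 44, 1--29.

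Nakas, C. T. and Yiannoutsos, C. T. (2004). Ordered multiple-class ROC analysis with continuous measurements. \emph{Stat. Med.} 23, 3437--3449.

Ning, J. and Cheng, P. E. (2012). A comparison study of nonparametric imputation methods. \emph{Stat. Comput.} 22, 273--285.

Otsu, T. and Rai, Y. (2017). Bootstrap inference of matching estimators for average treatment effects. \emph{J. Amer. Statist. Assoc.} 112, 1720--1732.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.} 13, 277--303.

Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--645.

To Duc, K., Chiogna, M. and Adimari, G. (2016a). Bias-corrected methods for estimating the receiver operating characteristic surface of continuous diagnostic tests. arXiv:1510.03225.

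To Duc, K., Chiogna, M. and Adimari, G. (2016b). Nonparametric estimation of ROC surfaces under verification bias. arXiv:1604.04656, version of April 2016.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

\endgroup
\end{document}
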